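# Minimax regression on the interval with non-regular noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** A function $f$, analytic and bounded in an ellipse with foci $\pm1$, is observed at $n$ points of $[-1,1]$ with independent errors of known density. We develop the exact minimax theory of this problem, assuming only that the one-dimensional location problem for the errors has a limit experiment at a regularly varying rate. Smooth densities are covered, and so are densities with jumps, cusps or poles.

First we find the exact asymptotics of the point-wise and integrated minimax risks. They are governed by one limit experiment, indexed by band-limited functions, in which the ellipse and the design density enter only through a scale factor. Next we find the exact risk in the uniform norm, and show that for symmetric errors the Chebyshev design is optimal among all designs. For uniform errors the constant is the Hörmander–Bernhardsson number $0.5409\ldots$ Finally we determine the exact price of adaptation to an unknown ellipse.

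**Keywords:** Non-regular regression, analytic functions, exact minimax constants, limit experiments, optimal design, adaptive estimation.

**AMS Subject Classification:** Primary 62G08, 62G20; secondary 62B15, 62C20, 62K05.

## 1 Introduction

Let $E_\gamma$ be the open ellipse with foci $\pm1$ whose semi-axes add up to $e^\gamma$. Let $\mathcal A(\gamma,M)$ be the class of functions that are real on $[-1,1]$, analytic in $E_\gamma$ and bounded there by $M$. We estimate $f\in\mathcal A(\gamma,M)$ from

$$y_k=f(x_k)+\xi_k,\qquad k=1,\dots,n,\tag{1}$$

where the $\xi_k$ are independent with a known density $q$.

For Gaussian errors this is one of the few non-parametric problems whose theory is as exact as the parametric one; see Ibragimov and Has'minskii [1982], Golubev, Levit and Tsybakov [1996] and Lepski and Levit [1998]. Artiles and Levit [2002] treated the model (1) for the equidistant and the Chebyshev design. They proved that polynomial projection estimators are point-wise efficient, found that the equidistant design loses accuracy at the end-points, and computed the price of adaptation. Their arguments rest on orthogonality and on the normal law of the estimators.

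The parametric theory goes much further. Ibragimov and Has'minskii [1981] treat densities with jumps and other singularities. For these the rate is $n^{-1/\alpha}$ with $\alpha<2$, and the efficient estimators are Bayesian. Finite-dimensional regression of this kind was studied by Hirano and Porter [2003] and Chernozhukov and Hong [2004].

For non-parametric classes of finite smoothness, the optimal and adaptive rates are known (Korostelev and Tsybakov [1993]; Jirak, Meister and Reiß [2014]), as is a Poisson approximation of the experiment (Meister and Reiß [2013]). Exact results are scarce. They concern special problems, such as monotone boundaries (Korostelev, Simar and Tsybakov [1995]) and integral functionals (Reiß and Selk [2017]). We know of none for analytic classes, and of none that covers all types of singularity.

We show that the exact theory extends to every noise whose location problem has a limit experiment, in the sense of Definition 1 below. The effective degree of $f$ is then

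$$N=\frac{\log n}{\alpha\gamma}.\tag{2}$$

Near a point of the interval, a polynomial of degree $N$ looks like a band-limited function. The point-wise minimax risk, suitably normalized, converges to the minimax risk for estimating such a function at the origin. When $q$ has a jump, this function is observed as the curve along which the intensity of a planar Poisson process jumps. As in the parametric case, the constant is defined by the limit experiment, and we have no closed formula for it in general.

The constants for the uniform norm and for adaptation are given by deterministic extremal problems. For example, with errors uniform on $[-1,1]$,

$$\inf_{x_1,\dots,x_n}\ \inf_{\hat f}\ \sup_{f\in\mathcal A(\gamma,M)}\mathbf E_f\|\hat f-f\|_\infty\sim 0.5409\ldots\,\frac{\log n\,\log\log n}{\gamma n},\tag{3}$$

and the Chebyshev design attains this value. Adaptation costs a factor of order $\sqrt{\log\log n}$ for Gaussian errors and $\log\log n$ for exponential errors. For uniform errors it costs only a bounded factor.

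Two arguments replace orthogonality. The first shows that a draw from the posterior under the flat prior on polynomials has the correct point-wise rate, with no logarithmic loss (Lemma 4). The second shows that the unknown behavior of $f$ far from the point of estimation costs nothing beyond the limit risk. It uses the fact that, in the limit experiment, multiplying the signal by a cut-off is equivalent to discarding part of the data.

Section 2 collects the tools. Section 3 treats known $(\gamma,M)$, first at a point and then in the uniform norm. Section 4 treats unknown $(\gamma,M)$.

## 2 The main tools

Constants $c,C$ do not depend on $n$ or $f$. The real polynomials of degree at most $d$ form the space $\mathcal P_d$.

### 2.1 The noise and its limit experiments

For densities $q_1,\dots,q_l$ and positive weights $s=(s_1,\dots,s_l)$ with sum one, put

$$D(q_1,\dots,q_l;s)=1-\int\prod_j q_j^{s_j},\qquad h^2(q_1,q_2)=1-\int\sqrt{q_1q_2}.$$

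For $t\in\mathbb R^l$ write $D(t;s)$ when $q_j=q(\cdot-t_j)$. Let

$$H(t)=h^2\big(q,q(\cdot-t)\big),\qquad H^*(r)=\max_{|t|\le r}H(t).$$

The function $H$ is even, continuous and positive off the origin. For small $y>0$ let $H^{-1}(y)$ be the least positive root of $H(t)=y$.

**Definition 1** *The noise has index $\alpha>0$ if $H$ is regularly varying at $0$ with index $\alpha$ and, for all $l,t,s$, the following limit exists:*

$$\Psi(t;s)=\lim_{\varepsilon\downarrow0}D(\varepsilon t;s)/H(\varepsilon).\tag{4}$$

We assume this throughout. Condition (4) says that the location experiments of $n$ observations converge on the scale $H^{-1}(1/n)$. Since $\sqrt H$ is subadditive, $\alpha\le2$.

By the standard theory of regular variation (Bingham, Goldie and Teugels [1987], Sect. 1.5), $H(\varepsilon y)/H(\varepsilon)\to|y|^\alpha$ uniformly for bounded $y$, and $H^{-1}$ is regularly varying with index $1/\alpha$. Moreover, for each $T_0$,

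$$H^*(yt)\le Cy^{\alpha/2}H(t),\qquad 0<y\le1,\quad 0<t\le T_0.\tag{5}$$

**Lemma 1** *Fix $s$. Then $D(t;s)\le C\sum_jH(t_j)$. For every $\eta>0$ and all densities $q_j,q_j'$,*

$$|D(q_1',\dots,q_l';s)-D(q_1,\dots,q_l;s)|\le\eta D(q_1,\dots,q_l;s)+C_\eta\sum_jh^2(q_j,q_j').$$

**Proof.** We have $D=\int G(\sqrt{q_1},\dots,\sqrt{q_l})$, where $G(z)=\sum s_jz_j^2-\prod z_j^{2s_j}$ on $[0,\infty)^l$. Let $e(z)$ be the distance from $z$ to the diagonal. The function $G$ is continuous, homogeneous of degree two, and positive off the diagonal. Near $(1,\dots,1)$ it is smooth, and its Hessian is positive in the directions transversal to the diagonal. Hence $G\asymp e^2$, which gives the first claim.

Next, $G(z')/G(z)\to1$ uniformly as $|z'-z|/e(z)\to0$. Near the diagonal this follows from $|\nabla G|\le Ce$, and elsewhere from uniform continuity and homogeneity. If instead $|z'-z|\ge c\,e(z)$, then both $G(z)$ and $G(z')$ are $O(|z'-z|^2)$. Thus $|G(z')-G(z)|\le\eta G(z)+C_\eta|z'-z|^2$, and it remains to integrate. □

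It follows that (4) holds locally uniformly in $t$, and that $\Psi$ is continuous in $t$ and bounded by $C\sum|t_j|^\alpha$. Also,

$$\Psi(ct;s)=c^\alpha\Psi(t;s),\qquad c\ge0.\tag{6}$$

This is the scale invariance of limit experiments studied by Strasser [1985b].

We use the following facts about finite experiments $(P_1,\dots,P_l)$; see Strasser [1985a] or Le Cam [1986]. Such an experiment is determined, up to equivalence, by the Hellinger transforms $\int\prod dP_j^{s_j}$ of its subfamilies. The transforms multiply when independent experiments are combined. If the transforms of a sequence of experiments converge point-wise, the limits belong to an experiment, and the Bayes risks for a bounded loss converge uniformly in the prior.

Let $\nu$ be a locally finite measure on $\mathbb R$, and let $g_1,\dots,g_l$ be continuous with $\int|g_j|^\alpha d\nu<\infty$. By these facts and a passage through Riemann sums, there is an experiment $\mathcal E(g_1,\dots,g_l;\nu)$ with transforms

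$$\exp\Big\{-\int\Psi\big(g_1(u),\dots,g_l(u);s\big)\,\nu(du)\Big\}.\tag{7}$$

For two points, put $D_s(t)=1-\int q(y-t)^sq(y)^{1-s}dy$, $0<s<1$. The corresponding limit (4) and its integral are

$$\Psi_s(t)=\kappa(s)t_+^\alpha+\kappa(1-s)t_-^\alpha,\qquad J_s(g)=\int\Psi_s(g)\,d\nu .\tag{8}$$

Here $\kappa\ge0$ is concave and $\kappa(1/2)=1$. It is smooth on $(0,1)$, because $e^{-\kappa}$ is a Hellinger transform and hence a Laplace transform.

**Examples.** (a) If $q$ has finite Fisher information $I$, then $H(t)\sim It^2/8$ and $\kappa(s)=4s(1-s)$. The experiment (7) consists in observing $g$ in Gaussian white noise of variance $1/8$ relative to $\nu$.

(b) Let $0<\alpha<2$ and $q_0(y)=c_\pm|y|^{\alpha-1}$ for $\pm y>0$, with $q_0$ non-constant. Suppose that $q(y)=q_0(y)+o(|y|^{\alpha-1})$ as $y\to0$. Suppose also that $\sqrt q$ is locally absolutely continuous off $0$, with a derivative that is $O(|y|^{(\alpha-3)/2})$ near $0$ and square integrable away from $0$. The substitution $y=\varepsilon v$ in $\int G$ and dominated convergence give (4), with $H(t)\sim c|t|^\alpha$. In (7) one then observes a Poisson process of intensity $c^{-1}q_0(v-g(u))\,dv\,\nu(du)$. Several singular points give independent processes. This covers the uniform and exponential laws, and gamma and beta laws with shape parameters below $2$.

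(c) Cusps, and borderline densities such as the triangular one, also have limit experiments. See Ibragimov and Has'minskii [1981], Chapters II and VI.

### 2.2 Designs and band-limited functions

Write $x_k=\cos\pi\theta_k$. Unless stated otherwise, $\theta_k$ is the quantile of order $(k-1/2)/n$ of a continuous probability density $\mu$ on $[0,1]$. We assume that $\mu>0$ on $(0,1)$, and that at each end $\mu$ is asymptotic to a positive multiple of a non-negative power of the distance to that end. The *Chebyshev design* has $\mu\equiv1$. The *equidistant design* has $\mu(\theta)=\frac\pi2\sin\pi\theta$.

Fix $x=\cos\pi\theta_0$, and let $N$ be given by (2).

- At an interior point put $\beta=0$, $\mu_0=\mu(\theta_0)$ and $u_k=N(\theta_k-\theta_0)$. Let $\nu$ be Lebesgue measure on $\mathbb R$.
- At an end-point define $\beta$ and $\mu_0$ by $\mu(\theta)\sim\mu_0|\theta-\theta_0|^\beta$, and put $u_k=N|\theta_k-\theta_0|$. Let $\nu(du)=u^\beta du$ on $(0,\infty)$.

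The local sample size and the local accuracy are

$$m=\frac{n\mu_0}{N^{1+\beta}},\qquad \delta=\delta_n(x)=H^{-1}(1/m)=n^{-1/\alpha+o(1)}.\tag{9}$$

The counting measure of the $u_k$, divided by $m$, converges vaguely to $\nu$.

For a function $f$ on $[-1,1]$ put $f^\circ(u)=f(\cos\pi(\theta_0+u/N))$. Let $\mathcal B_\tau$ consist of the entire functions of exponential type at most $\tau\pi$ that are real and polynomially bounded on $\mathbb R$. At an end-point we also require them to be even. Let $\mathcal S_\tau\subset\mathcal B_\tau$ consist of the functions that decrease faster than any power on $\mathbb R$. If $f\in\mathcal P_{\tau N}$, then $f^\circ\in\mathcal B_\tau$.

By the Phragmén–Lindelöf principle, a function of type $\tau\pi$ with $|g(u)|\le(1+|u|)^a$ on $\mathbb R$ satisfies

$$|g(z)|\le C(1+|z|)^ae^{\tau\pi|\operatorname{Im}z|}.\tag{10}$$

Such functions therefore form a compact set for locally uniform convergence.

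Every $\mathcal S_\varepsilon$ contains an even *cut-off* $\chi$ with $0\le\chi\le\chi(0)=1$. One may take the squared Fourier transform of a smooth even probability density with small support.

We use two classical theorems of Bernstein (Timan [1963]). Each $f\in\mathcal A(\gamma,M)$ is within $Ce^{-\gamma d}$ of $\mathcal P_d$ on $[-1,1]$. Each $f\in\mathcal P_d$ is bounded in $E_\gamma$ by $e^{\gamma d}\|f\|_\infty$. In addition,

$$\|\mathbf P_f-\mathbf P_{f'}\|_{TV}^2\le2\sum_kH\big(f(x_k)-f'(x_k)\big).\tag{11}$$

So, for $\tau>1$, replacing $f\in\mathcal A(\gamma,M)$ by its best approximation in $\mathcal P_{\tau N}$ changes $f$ by $o(\delta)$ and the law of the data by at most $n^{(1-\tau)/2+o(1)}$. We call this the *polynomial reduction*.

In the other direction, let $g\in\mathcal S_\tau$ with $\tau<1$, and let $t=n^{-1/\alpha+o(1)}$. Define

$$f_g(\cos\pi\theta)=t\sum_{i\in\mathbb Z}\big[g(N(\theta-\theta_0+2i))+g(N(-\theta-\theta_0+2i))\big],\tag{12}$$

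omitting the second term at an end-point.

**Lemma 2** *For large $n$, $f_g\in\mathcal P_{\tau N}\cap\mathcal A(\gamma,M)$, and $f_g(x)/t\to g(0)$. For $g_1,\dots,g_l\in\mathcal S_\tau$,*

$$-\frac1{mH(t)}\log\int\prod_jd\mathbf P_{f_{g_j}}^{s_j}\longrightarrow\int\Psi(g_1,\dots,g_l;s)\,d\nu .$$

**Proof.** Poisson summation gives $f_g\in\mathcal P_{\tau N}$. For every $B$ we have $f_g^\circ(u)=t(g(u)+O(N^{-B}))$ on the design interval. Hence $|f_g^\circ(u)|\le Ct(1+|u|)^{-B}$ there, and $|f_g|\le Ct\,n^{\tau/\alpha}\to0$ in $E_\gamma$.

The transform is $\prod_k(1-D_k)$, where $D_k=D(f_{g_1}(x_k),\dots,f_{g_l}(x_k);s)$ tends to zero uniformly in $k$. By (4), the sum of $D_k/(mH(t))$ over $|u_k|\le L$ converges to the integral over $|u|\le L$. A unit interval at distance $i$ from the origin contains at most $Cm(1+i)^\beta$ of the $u_k$. By Lemma 1 and (5), the rest of the sum is therefore at most $C\sum_{i\ge L}(1+i)^{\beta-B\alpha/2}$. This is small when $B$ and $L$ are large. □

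### 2.3 Tests

The next lemma adapts standard arguments of Le Cam and Chernoff.

**Lemma 3** (a) *Let $S$ be a set of indices. For $i=0,1$ let $\bar P_i$ be a mixture of laws $\mathbf P_f$ with $|f(x_k)-f_i(x_k)|\le r$ for all $k\in S$. Then, for $0<\eta<1$,*

$$\int d\bar P_1^{\,s}\,d\bar P_0^{1-s}\le\exp\Big\{-\sum_{k\in S}\big[(1-\eta)D_s(f_1(x_k)-f_0(x_k))-C_{\eta,s}H^*(r)\big]\Big\}.$$

(b) *Let $t=t_n\to0$, let $g_0,g_1$ be continuous, and let $J<\int_{|u|\le L}\Psi_s(g_1-g_0)\,d\nu$. Put $V_i=\{f:|f^\circ/t-g_i|\le r\text{ on }[-L,L]\}$. If $r$ is small enough, then for large $n$ and every $\omega>0$ there is a test $T$ with*

$$\omega\sup_{V_0}\mathbf P_f(T=1)+\sup_{V_1}\mathbf P_f(T=0)\le\omega^{1-s}e^{-JmH(t)}.$$

(c) *Let $P_0,P_1$ depend on $n$, and let $\lambda\to\infty$. Suppose that $-\lambda^{-1}\log\int dP_1^sdP_0^{1-s}\to J(s)$, where $J$ is differentiable on $(0,1)$. Then*

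$$\int\min(dP_0,dP_1)\ge\exp\{-\lambda(\sup_sJ(s)+o(1))\}.$$

**Proof.** (a) By Hölder's inequality, dropping the coordinates outside $S$ can only increase the left side. Under $\bar P_i$, the conditional density of $y_k$ given the preceding coordinates is a mixture of shifts of $q$ by amounts within $r$ of $f_i(x_k)$. By convexity, its $h^2$-distance from $q(\cdot-f_i(x_k))$ is at most $H^*(r)$. Apply Lemma 1 and integrate out the coordinates one at a time.

(b) By the Kraft–Le Cam minimax theorem for tests, the least value of the left side over randomized tests equals the supremum of $\int\min(\omega\,d\bar P_0,d\bar P_1)$ over mixtures. This integral is at most $\omega^{1-s}\int d\bar P_1^sd\bar P_0^{1-s}$. Now use (a) with $S=\{k:|u_k|\le L\}$, together with (4) and (5).

(c) Let $\Lambda=\log(dP_1/dP_0)$, and let $Q$ be the probability measure proportional to $dP_1^sdP_0^{1-s}$. For small $|v|$ we have $\lambda^{-1}\log\mathbf E_Qe^{v\Lambda}\to J(s)-J(s+v)$. Hence $\Lambda/\lambda\to-J'(s)$ in $Q$-probability. Since

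$$\int\min(dP_0,dP_1)=e^{-\lambda(J(s)+o(1))}\,\mathbf E_Q\min\big(e^{-s\Lambda},e^{(1-s)\Lambda}\big),$$

the bound holds with $J(s)+\max\{-sJ'(s),(1-s)J'(s)\}$ in place of $\sup J$. Take for $s$ a zero of $J'$, if there is one. Otherwise let $s\to1$ when $J'>0$, and $s\to0$ when $J'<0$. By concavity, $J'$ stays bounded in these limits. □

### 2.4 A preliminary estimator

Let $d=\lfloor\tau N\rfloor$ with $\tau>0$ fixed, and put $q_f(\mathbf y)=\prod_kq(y_k-f(x_k))$. Draw $\tilde f$ at random from the density on $\mathcal P_d$ proportional to $q_f(\mathbf y)$. We may use all the knots, or only every $(1/\varepsilon)$-th knot, where $1/\varepsilon$ is a fixed integer.

Suppose that the true $f$ is in $\mathcal P_d$. Then the residual vector $\xi'=(y_k-\tilde f(x_k))$ arises by redrawing $\xi$ from its conditional law given its coset modulo $\mathcal P_d$. Hence $\tilde f$ is well defined almost surely, $\xi'$ has the same law as $\xi$, and the law of $\tilde f-f$ does not depend on $f$.

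Put $\|g\|_a=\sup_{u\in\mathbb R}|g^\circ(u)|(1+|u|)^{-a}$.

**Lemma 4** *There are $a,c,C$ such that, for large $n$, all $f\in\mathcal P_d$ and all $t\ge\delta$,*

$$\mathbf P_f(\|\tilde f-f\|_a>t)\le Ce^{-cmH(t)}+e^{-\sqrt n}.$$

*For the Chebyshev design the constants do not depend on $x\in[-1,1]$, and*

$$\mathbf P_f(\|\tilde f-f\|_\infty>t)\le CNe^{-cmH(t)}+e^{-\sqrt n}.$$

**Proof.** Write $g=\tilde f-f$. Let $b$ be the larger of the two end-point exponents of $\mu$, and put $a=\lceil2(b+1)/\alpha\rceil$. Let $\eta$ be a small constant. Divide $[0,1]$ into equal intervals $\Delta$ of length between $\eta^2/(2N)$ and $\eta^2/N$. With $u_\Delta=N\operatorname{dist}(\theta_0,\Delta)$, the number $n_\Delta$ of knots used in $\Delta$ satisfies

$$n_\Delta\ge c_\eta m(1+u_\Delta)^{-b}\ge n^{2/3}.$$

*A crude bound.* Choose $B$ with $\mathbf P(|\xi_1|\le B)\ge3/4$. By Hoeffding's inequality, outside an event of probability $e^{-\sqrt n}$, more than half of the $|\xi_k|$ and more than half of the $|\xi_k'|$ in every $\Delta$ are at most $B$. Then $|g|\le2B$ at some knot of every $\Delta$. Bernstein's inequality for trigonometric polynomials gives $\|g\|_\infty\le2B+\pi\tau\eta^2\|g\|_\infty$. So $\|g\|_\infty\le T_0:=4B$ for small $\eta$.

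*Errors that are almost constant on one interval.* Let $[x_\Delta-\ell,x_\Delta+\ell]$ be the image of $\Delta$ under $\theta\mapsto\cos\pi\theta$. As coordinates on $\mathcal P_d$ use the coefficients $c_j$ of the powers $((\cdot-x_\Delta)/\ell)^j$. For $0<T\le T_0$ consider the events

$$E(\Delta,T,\pm)=\Big\{\sum_j2^j|c_j(g\mp T)|\le\eta T\Big\}.$$

Let $V$ be the box $\{|c_j|\le\eta T2^{-j},\ 0\le j\le d\}$. Its members are bounded by $2\eta T$ on the image of $\Delta$. Let $V'=V\pm T$. On $E(\Delta,T,\pm)$ the volume of $V\cap(V'-g)$ is at least $|V|/2$. Writing $q_V=\int_Vq_f\,df$, we get

$$\tfrac12|V|\,\mathbf P(E(\Delta,T,\pm))\le\int_V\mathbf P_f(\tilde f\in V')\,df=\int\frac{q_Vq_{V'}}{q_{\mathcal P_d}}\,d\mathbf y\le\int\sqrt{q_Vq_{V'}}\,d\mathbf y .$$

By Lemma 3(a), the last integral is at most $|V|\exp\{-n_\Delta[H(T)/2-CH^*(2\eta T)]\}$. By (5), for small $\eta$,

$$\mathbf P(E(\Delta,T,\pm))\le2e^{-n_\Delta H(T)/4}.\tag{13}$$

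*Every large error is of this kind.* We choose a point as in the rescaling lemma of Zalcman [1975]. Suppose that $\|g\|_a>t$ and $\|g\|_\infty\le T_0$. Since $g(\cos\pi\theta)$ is even and $2$-periodic, the supremum defining $\|g\|_a$ is attained at a point $u^*$ with $\theta^*=\theta_0+u^*/N\in[0,1]$. Let $\Delta$ contain $\theta^*$, and put $t^*=|g^\circ(u^*)|$. Then

$$t^*\ge t(1+u_\Delta)^a,\qquad |g^\circ(u^*+v)|\le t^*(1+|v|)^a\quad(v\in\mathbb R).$$

By (10), $|g^\circ(u^*+z)-g^\circ(u^*)|\le Ct^*|z|$ for complex $|z|\le1$.

For $\varphi^*\in[0,\pi]$ and $\operatorname{Re}\varphi\in[0,\pi]$, the product formula for a difference of cosines gives

$$|\cos\varphi-\cos\varphi^*|\ge c|\varphi-\varphi^*|\,(\sin\varphi^*+|\varphi-\varphi^*|).$$

Also $\ell\le C|\Delta|(\sin\pi\theta^*+|\Delta|)$. Therefore every point of the disc with center $x_\Delta$ and radius $4\ell$ has the form $\cos\pi(\theta^*+z/N)$ with $|z|\le C\eta^2$. Cauchy's estimates now give $|c_j(g-g^\circ(u^*))|\le C\eta^2t^*4^{-j}$, with $C$ independent of $\eta$.

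Choose the integer $i\ge0$ for which $T=t(1+u_\Delta)^a(1+\eta^2)^i$ satisfies $T\le t^*<(1+\eta^2)T$. For small $\eta$, one of the two events $E(\Delta,T,\pm)$ then occurs. By (5),

$$n_\Delta H(T)\ge c\,mH(t)\,(1+u_\Delta)(1+\eta^2)^{i\alpha/2},\qquad mH(t)\ge c .$$

Summing (13) over $\Delta$, $i$ and the sign proves the first bound.

For the Chebyshev design $b=0$, and no constant depends on $x$. Repeating the argument with $a=0$ gives the second bound, since there are $O(N)$ intervals $\Delta$. □

Let $\bar f$ be $\tilde f$ truncated to $[-M,M]$. Given $p>0$, take $\tau$ so large that the total variation error of the polynomial reduction is $O(\delta^p)$. Then Lemma 4 and (5) give

$$\sup_{f\in\mathcal A(\gamma,M)}\mathbf E_f\big|(\bar f(x)-f(x))/\delta\big|^p=O(1).\tag{14}$$

## 3 Minimax regression in $\mathcal A(\gamma,M)$

### 3.1 The statistical setting

Let $\mathcal W$ be the class of even continuous loss functions $w\not\equiv0$ that vanish at $0$, do not decrease on $[0,\infty)$ and grow at most polynomially. Call $w$ *truncated* if it is constant outside a bounded interval. Estimators may be randomized.

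**Definition 2** *$R_\nu(w)$ is the supremum, over all finite sets $\{g_1,\dots,g_l\}\subset\mathcal S_1$ and all priors on them, of the Bayes risk for estimating $g_j(0)$ with loss $w$ in $\mathcal E(g_1,\dots,g_l;\nu)$. For Lebesgue measure we write $R(w)$.*

This is the minimax risk of the limit experiment. By (6) and a change of variable, replacing $\mathcal S_1$ by $\mathcal S_\tau$ and $\nu$ by $c\nu$ turns it into

$$R_\nu\big(w(\varsigma\,\cdot)\big),\qquad \varsigma=(\tau^{1+\beta}/c)^{1/\alpha}.\tag{15}$$

If $w$ is truncated, then $w(\varsigma\,\cdot)\to w$ uniformly as $\varsigma\to1$, so (15) tends to $R_\nu(w)$.

For truncated $w$ define the *Pitman estimator* of degree $d$ by

$$\hat f_d(x)\in\arg\min_{v\in\mathbb R}\int_{\mathcal P_d}w\big((v-f(x))/\delta\big)\,q_f(\mathbf y)\,df.\tag{16}$$

Its risk is constant on $\mathcal P_d$. Conditioning on the coset of $\mathbf y$ shows that it is best among the estimators that are equivariant under addition of elements of $\mathcal P_d$. For Gaussian errors, least squares solves (16).

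### 3.2 Estimation at a point

**Theorem 1** *Let the noise have index $\alpha$. For every design of Section 2.2, every $x\in[-1,1]$ and every $w\in\mathcal W$,*

$$\lim_{n\to\infty}\ \inf_{\hat f}\sup_{f\in\mathcal A(\gamma,M)}\mathbf E_f\,w\Big(\frac{\hat f(x)-f(x)}{\delta_n(x)}\Big)=R_\nu(w),\qquad 0<R_\nu(w)<\infty .$$

*For truncated $w$ the limit is attained by (16) with $d=\lfloor(1+\varepsilon_n)N\rfloor$, for a suitable sequence $\varepsilon_n\to0$.*

**Proof: the upper bound.** First let $w$ be truncated. Fix an integer $1/\varepsilon\ge2$, and put $\tau=1+\varepsilon$ and $d=\lfloor\tau N\rfloor$. By the polynomial reduction we may assume $f\in\mathcal P_d$. Compute $\tilde f$ from every $(1/\varepsilon)$-th knot. At the other knots,

$$y_k-\tilde f(x_k)=\delta\,G(u_k)+\xi_k,\qquad G=(f-\tilde f)^\circ/\delta .$$

The random function $G\in\mathcal B_\tau$ is independent of these $\xi_k$, and its law does not depend on $f$. Use this law as a prior, and let $\hat G$ be the Bayes estimator of $G(0)$. Then $\tilde f(x)+\delta\hat G$ is equivariant, and its risk equals the Bayes risk $b_n$. So the risk of (16) is at most $b_n$.

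Fix $\eta>0$. By Lemma 4 there is $A$ such that, for large $n$, $G$ lies with probability at least $1-\eta$ in the compact set

$$\mathcal G=\{g\in\mathcal B_\tau:|g(u)|\le A(1+|u|)^a\}.$$

Take a cut-off $\chi\in\mathcal S_\varepsilon$, and choose $L$ such that $\int_{|u|>L}|\chi g|^\alpha d\nu\le\eta^2$ for all $g\in\mathcal G$. Discard the knots with $|u_k|>L$. This can only increase the Bayes risk.

Let $g_1,\dots,g_l$ be an $r$-net of $\mathcal G$ in the uniform norm on $[-L,L]$. By (11) and (5), replacing $G$ by the nearest $g_j$ changes the law of the remaining data by at most $C_Lr^{\alpha/4}$. It changes the loss by at most the modulus of continuity of $w$ at $r$. Choose $r$ so that both changes are below $\eta$.

By (4), the resulting finite experiment converges to $\mathcal E(g_1,\dots,g_l;\nu_L)$, where $\nu_L$ is the restriction of $(1-\varepsilon)\nu$ to $[-L,L]$. Thus $\limsup b_n$ exceeds the largest Bayes risk in this experiment by at most $C\eta$, where $C$ depends only on $w$.

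The $g_j$ need not be small at infinity, so they are not admissible in Definition 2. Put $\chi_1=(1-\chi^\alpha)^{1/\alpha}$. By (6) and (7),

$$\mathcal E\big((g_j);\nu_L\big)=\mathcal E\big((\chi g_j);\nu_L\big)\otimes\mathcal E\big((\chi_1g_j);\nu_L\big).\tag{17}$$

Dropping the second factor can only increase a Bayes risk. The quantity to be estimated is unchanged, because $(\chi g_j)(0)=g_j(0)$.

The experiment $\mathcal E((\chi g_j);(1-\varepsilon)\nu)$ is the product of the first factor in (17) and a factor corresponding to $|u|>L$. In that last factor any two laws have Hellinger affinity at least $e^{-8\eta^2}$, so it changes Bayes risks by at most $C\eta$. Since $\chi g_j\in\mathcal S_{1+2\varepsilon}$, (15) gives

$$\limsup b_n\le R_\nu\big(w(\varsigma\,\cdot)\big)+C\eta,\qquad \varsigma^\alpha=\frac{(1+2\varepsilon)^{1+\beta}}{1-\varepsilon}.$$

Let $\eta\to0$, and then let $\varepsilon\to0$ along a diagonal sequence. This proves the upper bound for truncated $w$.

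For general $w$ put $w_A(v)=w(\min(|v|,2A))$. Project the estimator just obtained for $w_A$ onto $[\bar f(x)-A\delta,\bar f(x)+A\delta]$. Let $Z=|\bar f(x)-f(x)|/\delta$. If $Z\le A$, the projection does not increase the error and makes it at most $2A\delta$. If $Z>A$, the error is at most $2Z\delta$. The risk is therefore at most

$$R_\nu(w_A)+o(1)+\mathbf E_f[w(2Z);Z>A].$$

Here $R_\nu(w_A)\le R_\nu(w)$, and by (14) the last term is uniformly small for large $A$.

**Proof of the lower bound.** Take a prior on $g_1,\dots,g_l\in\mathcal S_1$, and let $\tau<1$. Apply Lemma 2 to the functions $g_j(\tau\,\cdot)$ with $t=\delta$. This gives members of $\mathcal A(\gamma,M)$ whose values at $x$ are $\delta(g_j(0)+o(1))$, and whose experiments converge to $\mathcal E((g_j);\tau^{-1-\beta}\nu)$.

The normalized estimates may be confined to a bounded interval, so the Bayes risks converge. Letting $\tau\uparrow1$ and taking the supremum over priors gives the lower bound.

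The lower bound and (14) show that $R_\nu(w)<\infty$. Two hypotheses in (7) are never mutually singular, so a two-point prior with distant values at $0$ gives $R_\nu(w)>0$. □

**Remark 1** Suppose that $H(t)\sim c|t|^\alpha$. Inside the interval $\delta_n(x)\sim(N/(cn\mu(\theta_0)))^{1/\alpha}$, and $R(w)$ does not depend on $x$, $\gamma$, $M$ or the design. At the end-points of the equidistant design, $\delta_n\sim(2N^2/(c\pi^2n))^{1/\alpha}$. This design therefore loses a factor of order $(\log n)^{1/\alpha}$ there.

In Example (a), $R_\nu(w)=\mathbf Ew(\zeta)$, where $\zeta$ is centered normal with variance $\frac18\sup_{g\in\mathcal S_1}g(0)^2/\int g^2d\nu$. The supremum is $1$ inside the interval. At an end-point it is $2$ for $\beta=0$ and $\pi^2/2$ for $\beta=1$. For Gaussian errors this gives the constants in Theorems 1 and 2 of Artiles and Levit [2002].

**Corollary 1** *For the Chebyshev design, $\delta=H^{-1}(N/n)$ and any $w\in\mathcal W$,*

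$$\lim_{n\to\infty}\ \inf_{\hat f}\sup_{f\in\mathcal A(\gamma,M)}\mathbf E_f\,\frac12\int_{-1}^1w\Big(\frac{\hat f(x)-f(x)}\delta\Big)dx=R(w).$$

**Proof.** For fixed $\varepsilon$ and $A$, the risks of the projected estimators above are bounded uniformly in $x$, because (14) is uniform in $x$. The reverse Fatou lemma gives the upper bound.

For the lower bound we may take $w$ truncated, since $R(w)=\sup_AR(w_A)$. Let $\tau<1$ and $d=\lfloor\tau N\rfloor$. Put the uniform prior on the ball

$$U=\{f\in\mathcal P_d:\|f\|_\infty\le Mn^{-\tau/\alpha}\}\subset\mathcal A(\gamma,M).$$

Compute $\tilde f$ from all the knots. By Lemma 4, $\|\tilde f-f\|_\infty\le N\delta$ with probability tending to one. Since $(1-N\delta n^{\tau/\alpha}/M)^{d+1}\to1$, we get $\mathbf P(\tilde f\in U)\to1$.

The true posterior is the flat posterior conditioned on $U$, so the expected total variation distance between the two tends to zero. The Bayes risk at $x$ is therefore the risk of (16) up to $o(1)$. That risk is constant on $\mathcal P_d$, so it dominates every Bayes risk on $\mathcal P_d$. By Lemma 2 and (15), its lower limit at an interior point is at least $R(w(\tau^{1/\alpha}\cdot))$. Apply Fatou's lemma and let $\tau\uparrow1$. □

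### 3.3 Estimation in the uniform norm

In this subsection $\nu$ is Lebesgue measure and $m=n/N$. Define

$$C_*=\inf\Big\{\sup_{0<s<1}J_s(g):g\in\mathcal S_1,\ g(0)=1\Big\},\qquad \rho_n=\frac12H^{-1}\Big(\frac{N\log N}{C_*n}\Big).\tag{18}$$

By Bernstein's inequality, $|g|\ge\frac12\sup|g|$ on an interval of fixed length, so $C_*>0$. Multiplying by a cut-off and dilating, we obtain

$$\sup_sJ_s(g)\ge C_*|g(0)|^\alpha/\tau,\qquad g\in\mathcal B_\tau.\tag{19}$$

**Theorem 2** *Let the noise have index $\alpha$, and let $w\in\mathcal W$. For the Chebyshev design,*

$$\lim_{n\to\infty}\ \inf_{\hat f}\sup_{f\in\mathcal A(\gamma,M)}\mathbf E_f\,w\big(\|\hat f-f\|_\infty/\rho_n\big)=w(1).$$

*Suppose that $\kappa(s)=\kappa(1-s)$, as is the case for every symmetric $q$. Then the limit is the same if the infimum is also taken over all choices of $x_1,\dots,x_n\in[-1,1]$.*

The use of many separated bumps in the lower bound goes back to Korostelev [1993]. For the role of the Chernoff exponent in minimax large deviations, see Puhalskii and Spokoiny [1998].

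**Proof: the upper bound.** Write $\rho=\rho_n$, and note that $2^\alpha C_*\,mH(\rho)\sim\log N$. Fix an integer $1/\varepsilon\ge2$. Put $\tau=1+\varepsilon$, and choose $c_1$ with $(1-\varepsilon)c_1^\alpha>(1+\varepsilon)^2$.

We may assume $f\in\mathcal P_{\tau N}$. Compute $\tilde f$ from every $(1/\varepsilon)$-th knot. By Lemma 4 there is $A$ such that $\|f-\tilde f\|_\infty\le A\rho$ with probability tending to one. Condition on such an $\tilde f$ and subtract it from the remaining observations. At any $\theta_0$, the function $(f-\tilde f)^\circ/\rho$ belongs to the compact set $\mathcal G=\{g\in\mathcal B_\tau:|g|\le A\text{ on }\mathbb R\}$.

Call a pair $g_0,g_1\in\mathcal G$ *distant* if $g_1(0)-g_0(0)\ge2c_1$. By (19), for each distant pair there are $s$ and $L$ with

$$(1-\varepsilon)\int_{-L}^L\Psi_s(g_1-g_0)\,du>(1+\varepsilon)2^\alpha C_* .$$

Apply Lemma 3(b) with $\omega=1$ to the remaining knots, whose limit measure is $(1-\varepsilon)\nu$. It gives a test between neighborhoods of $g_0$ and $g_1$ with errors at most $N^{-1-\varepsilon/2}$. Since the $\theta_k$ are equally spaced, this holds uniformly in $\theta_0\in[L/N,1-L/N]$.

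The distant pairs form a compact set. So one $L$ serves for all of them, and $\mathcal G$ has a finite partition into cells such that any two cells containing a distant pair admit such a test. Retain the cells that win all their tests. The true cell is retained with probability $1-O(N^{-1-\varepsilon/2})$. The values $g(0)$ over the retained cells have range at most $2c_1$, so the midpoint of this range errs by at most $c_1$.

Do this on a grid of $O(N)$ points $\theta_0$ with step $\varepsilon/(AN)$, and estimate $f-\tilde f$ at other points by its estimate at the nearest grid point. Since $|g'|\le\tau\pi A$ on $\mathcal G$, the error is at most $(c_1+\tau\pi\varepsilon)\rho$ with probability tending to one. Within $L/N$ of the ends use $\tilde f$ itself. By Lemma 4 its error there is $O_P(\delta)=o_P(\rho)$.

Letting $\varepsilon\to0$ and $c_1\to1$ proves the upper bound for truncated $w$. As in (14), the second bound of Lemma 4 gives bounded moments of any prescribed order for $\|\bar f-f\|_\infty/\rho$. The projection used in Theorem 1 then extends the result to all $w\in\mathcal W$.

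**Proof of the lower bound.** Fix $0<c_1<1$. Choose $\tau<1$, $\varepsilon>0$ and $g\in\mathcal S_\tau$ with

$$g(0)=2c_1,\qquad \sup_sJ_s(g)<(1-3\varepsilon)2^\alpha C_* .$$

For any design and any $\theta_0$, put $u_k=N(\theta_k-\theta_0)$ and $A_\pm=m^{-1}\sum_kg_\pm(u_k)^\alpha$. Call $\theta_0\in[N^{\varepsilon-1},1-N^{\varepsilon-1}]$ *good* if

$$\sup_s\{\kappa(s)A_++\kappa(1-s)A_-\}\le(1-2\varepsilon)2^\alpha C_*,\qquad m^{-1}\sum_k|g(u_k)|^{\alpha/4}\le C_1,$$

where $C_1$ is a large constant. For the Chebyshev design every such $\theta_0$ is good when $n$ is large.

Now let the design be arbitrary and $\kappa$ symmetric. The supremum then equals $A_++A_-$, whose integral over $\theta_0$ is at most $\int|g|^\alpha=\sup_sJ_s(g)$. The integral of the second sum is at most $\int|g|^{\alpha/4}$. By Markov's inequality, the measure of the set of good points is bounded away from zero.

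In either case we can select at least $cN^{1-\varepsilon}$ good points $\vartheta_i$ at mutual distances at least $N^{\varepsilon-1}$. Let $f_i$ be the polynomial (12) with $\theta_0=\vartheta_i$ and $t=\rho$. Let $f=\sum\omega_if_i$, where the $\omega_i$ are independent and uniform on $\{0,1\}$. As in Lemma 2, $f\in\mathcal A(\gamma,M)$ for large $n$.

Up to an error $O(\rho N^{-B})$, for every $B$, the function $f$ equals $\omega_i\rho\,g(N(\theta-\vartheta_i))$ on the interval $|\theta-\vartheta_i|<N^{\varepsilon-1}/2$, and vanishes off these intervals. By (11) and (5), neglecting this error changes the law of the data by $o(1)$. We are left with independent binary testing problems.

By (4), (5) and Lemma 1, $|D_s(\rho y)/H(\rho)-\Psi_s(y)|=o(1)|y|^{\alpha/4}$ uniformly for bounded $y$. So the $i$-th problem has the Hellinger transform

$$\exp\{-mH(\rho)[\kappa(s)A_++\kappa(1-s)A_-+o(1)]\}.$$

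Apply Lemma 3(c) along subsequences on which $A_\pm$ converge. It shows that each problem has Bayes error at least $N^{-1+2\varepsilon-o(1)}$, uniformly in $i$. There are at least $cN^{1-\varepsilon}$ problems, so the probability of solving all of them correctly tends to zero.

On the other hand, an estimate within $c_2\rho$ of $f$, where $c_2<c_1$, determines every $\omega_i$. Hence the lower limit of the minimax risk is at least $w(c_2)$. Let $c_1$ and $c_2$ tend to $1$. □

For symmetric $\kappa$ we have $C_*=1/\mathscr C_\alpha$. Here $\mathscr C_\alpha$ is the best constant in the inequality $|g(0)|^\alpha\le\mathscr C_\alpha\int|g|^\alpha$ for entire functions of exponential type $\pi$. This constant was studied by Levin and Lubinsky [2015], who obtained it as a limit of polynomial extremal problems, and by Brevig, Chirre, Ortega-Cerdà and Seip [2024]. One has $\mathscr C_2=1$, and Hörmander and Bernhardsson [1993] computed $\mathscr C_1=0.54092882\ldots$

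**Corollary 2** *Let $q$ be symmetric, of index $\alpha$, with $H(t)\sim c|t|^\alpha$. Then*

$$\inf_{x_1,\dots,x_n}\ \inf_{\hat f}\sup_{f\in\mathcal A(\gamma,M)}\mathbf E_f\|\hat f-f\|_\infty\sim\frac12\Big(\frac{\mathscr C_\alpha\log n\,\log\log n}{c\,\alpha\gamma\,n}\Big)^{1/\alpha},$$

*and the Chebyshev design is asymptotically optimal.*

The uniform law on $[-1,1]$ has $H(t)=|t|/2$ for $|t|\le2$, which gives (3). By Remark 1, the equidistant design does not attain even the optimal rate in this norm.

## 4 Adaptive minimax regression

### 4.1 The adaptive setting

We return to a fixed $x\in[-1,1]$, a design of Section 2.2 and the loss $|v|^p$, $p>0$. The pair $(\gamma,M)$ is now fixed but unknown.

The parametric rate is $\phi_n=H^{-1}(1/n)$. Let $\mathcal F_p^0$ be the class of estimators with

$$\limsup_{n\to\infty}\mathbf E_0|\hat f(x)/\phi_n|^p<\infty .$$

This is the analogue of the class used for the lower bound by Artiles and Levit [2002]. Unlike them, we require the parametric rate only at $f\equiv0$ in the upper bound as well. Put

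$$\lambda=\frac p\alpha\log\frac nm,\qquad \psi=\psi_n(\gamma)=H^{-1}(\lambda/m).$$

By regular variation, $\delta=o(\psi)$ and $(\delta/\phi_n)^p=e^{\lambda(1+o(1))}$.

Since $\kappa$ is concave and non-negative, $J_s(g)/(1-s)$ increases as $s\uparrow1$. With the convention $\infty\cdot0=0$, its limit is

$$K(g)=k_+\int g_+^\alpha\,d\nu+k_-\int g_-^\alpha\,d\nu,\qquad k_+=\lim_{s\to1}\frac{\kappa(s)}{1-s},\quad k_-=\lim_{s\to0}\frac{\kappa(s)}s .$$

Let $K_*=\inf\{K(g):g\in\mathcal S_1,\ |g(0)|=1\}$. As in Section 3.3, $0<K_*\le\infty$ and

$$K(g)\ge K_*|g(0)|^\alpha/\tau^{1+\beta},\qquad g\in\mathcal B_\tau.\tag{20}$$

### 4.2 Upper bound

**Theorem 3** *There is an estimator $\hat f\in\mathcal F_p^0$ such that, for all $\gamma,M>0$,*

$$\limsup_{n\to\infty}\sup_{f\in\mathcal A(\gamma,M)}\mathbf E_f\big|(\hat f(x)-f(x))/\psi_n(\gamma)\big|^p\le K_*^{-p/\alpha}.$$

**Proof.** Fix $c_1>K_*^{-1/\alpha}$ and a small $\varepsilon>0$ with $c_1^\alpha K_*>(1+\varepsilon)^{1+\beta}(1+2\varepsilon)$. We first construct a test of $f\equiv0$ for one class $\mathcal A(\gamma,M)$. Let $\tau=1+\varepsilon$ and $f\in\mathcal P_{\tau N}$.

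Reject if $\|\tilde f\|_a>A\psi$. By Lemma 4, for large $A$ this has probability at most $e^{-2\lambda}$ under $f\equiv0$. It has probability tending to one, uniformly, when $\|f\|_a>2A\psi$.

For the remaining $f$ with $|f(x)|\ge c_1\psi$, the function $f^\circ/\psi$ lies in the compact set

$$\{g\in\mathcal B_\tau:|g(u)|\le2A(1+|u|)^a,\ |g(0)|\ge c_1\}.$$

By (20), for each $g$ in this set there are $s$ and $L$ with $\int_{|u|\le L}\Psi_s(g)\,d\nu>(1+2\varepsilon)(1-s)$. Apply Lemma 3(b) with $g_0=0$, $g_1=g$, $t=\psi$ and $\omega=e^{(1+\varepsilon)\lambda}$. Its right side is $e^{-\varepsilon(1-s)\lambda}\to0$. Cover the compact set by finitely many of the resulting neighborhoods, and reject also if any of their tests rejects.

For large $n$ the combined test has level at most $e^{-(1+\varepsilon)\lambda}$. By the polynomial reduction, its power tends to one uniformly over $f\in\mathcal A(\gamma,M)$ with $|f(x)|\ge(c_1+\varepsilon)\psi$.

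Now take finitely many classes. Their values of $\lambda$ are asymptotically equal. Their values of $\delta$ are of one order, and so are their values of $\psi$. Construct $\bar f$ for a class containing them all. Put $\hat f(x)=\bar f(x)$ if one of their tests rejects or if $|\bar f(x)|>A'\psi$, where $A'$ is large. Otherwise put $\hat f(x)=0$.

Under $f\equiv0$, Lemma 4 and Hölder's inequality give

$$\mathbf E_0|\hat f(x)|^p\le C\delta^p\exp\Big\{-\frac{1+\varepsilon}{1+\varepsilon/2}\,\lambda(1+o(1))\Big\}=o(\phi_n^p).$$

Let $f$ belong to one of the classes. By (14), the event $\hat f(x)=\bar f(x)$ contributes $O(\delta^p)=o(\psi^p)$ to the risk. On the complementary event the error is $|f(x)|$. If $|f(x)|<(c_1+\varepsilon)\psi$, this contributes at most $(c_1+\varepsilon)^p\psi^p$. Otherwise the event has probability $o(1)$, and on it $|f(x)|\le C\psi+|\bar f(x)-f(x)|$, so it contributes $o(\psi^p)$.

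Finally, use a diagonal sequence along which $c_1\downarrow K_*^{-1/\alpha}$, $\varepsilon\to0$, and the finite families exhaust the rational pairs $(\gamma,M)$. The classes are nested, and $\psi_n(\gamma')/\psi_n(\gamma)\to(\gamma/\gamma')^{(1+\beta)/\alpha}$. So the bound extends to all pairs. □

### 4.3 Lower bound

For the converse we assume that the Kullback divergence agrees with the limit experiment:

$$\frac1{H(t)}\int q(y-t)\log\frac{q(y-t)}{q(y)}\,dy\longrightarrow k_\pm\qquad(t\to0\pm).\tag{21}$$

Infinite values are allowed. For instance, (21) holds for the Gaussian, exponential and uniform laws.

**Theorem 4** *Under (21), for every $\hat f\in\mathcal F_p^0$ and all $\gamma,M>0$,*

$$\liminf_{n\to\infty}\sup_{f\in\mathcal A(\gamma,M)}\mathbf E_f\big|(\hat f(x)-f(x))/\psi_n(\gamma)\big|^p\ge K_*^{-p/\alpha}.$$

**Proof.** We use the change of measure of Lepski [1990]. Assume $K_*<\infty$, and let $0<c_1<K_*^{-1/\alpha}$. Choose $\tau<1$ and $g\in\mathcal S_\tau$ with $|g(0)|=c_1$ and $K:=K(g)<1$. Let $f=f_g$ with $t=\psi$, and let $\Lambda=\log(d\mathbf P_f/d\mathbf P_0)$.

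If one of $k_\pm$ is infinite, then $g$ does not take the corresponding sign, and by (12) neither does $f$. So (21) and the summation used in Lemma 2 give $\mathbf E_f\Lambda=\lambda(K+o(1))$.

Lemma 2 also gives $\mathbf E_fe^{-(1-s)\Lambda}=e^{-\lambda(J_s(g)+o(1))}$. For $\eta>0$ choose $s$ with $J_s(g)>(1-s)(K-\eta)$. Then

$$\mathbf E_f\big(\lambda(K-\eta)-\Lambda\big)_+\le\frac{\mathbf E_f\,e^{(1-s)(\lambda(K-\eta)-\Lambda)}}{1-s}\to0 .$$

Together with the convergence of the mean, this shows that $\Lambda/\lambda\to K$ in $\mathbf P_f$-probability.

By Markov's inequality, $\mathbf P_0(|\hat f(x)|>\delta)\le C(\phi_n/\delta)^p=e^{-\lambda(1+o(1))}$. Hence

$$\mathbf P_f(|\hat f(x)|>\delta)\le e^{\lambda(1+K)/2}\,\mathbf P_0(|\hat f(x)|>\delta)+o(1)\to0 .$$

Since $|f(x)|\sim c_1\psi$ and $\delta=o(\psi)$, the lower limit is at least $c_1^p$. Let $c_1\uparrow K_*^{-1/\alpha}$. □

**Corollary 3** *Consider an interior point and the Chebyshev design.*

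(a) *For $\mathcal N(0,\sigma^2)$ errors, the exact adaptive accuracy $K_*^{-1/\alpha}\psi_n$ is asymptotic to $\sigma\sqrt{pN\log N/n}$, where $N=\log n/(2\gamma)$.*

(b) *For standard exponential errors it is asymptotic to $pN\log N/(2n)$, where $N=\log n/\gamma$.*

(c) *For errors uniform on $[-1,1]$ and any $\gamma_0,M_0>0$, some estimator in $\mathcal F_p^0$ has the non-adaptive rate $\log n/n$ on every class with $\gamma\ge\gamma_0$ and $M\le M_0$.*

**Proof.** (a) Here $H(t)\sim t^2/(8\sigma^2)$ and $K_*=4$. This recovers the constant of Artiles and Levit [2002].

(b) Here $H(t)\sim|t|/2$ and $\kappa(s)=2(1-s)$, so $k_+=2$ and $k_-=\infty$. Only non-negative $g$ count. Such a function is $|g_1|^2$ with $g_1$ of type $\pi/2$, whence $\int g\ge2g(0)$. Cut-off Fejér kernels show that this bound is sharp. Thus $K_*=4$.

(c) Construct $\bar f$ for $\mathcal A(\gamma_0,M_0)$. Put $\hat f(x)=0$ if $\max_k|y_k|\le1$, and $\hat f(x)=\bar f(x)$ otherwise. Under $f\equiv0$ this estimator makes no error. For any other $f$ in the class, (14) gives

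$$\begin{aligned}\mathbf P_f\big(\max_k|y_k|\le1\big)&=\int\min(d\mathbf P_0,d\mathbf P_f)\\&\le\mathbf P_0\big(|\bar f(x)|\ge\tfrac12|f(x)|\big)+\mathbf P_f\big(|\bar f(x)|<\tfrac12|f(x)|\big)\le\frac{C\delta^p}{|f(x)|^p}.\end{aligned}$$

The risk is therefore $O(\delta^p)$. □
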